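# The Convergent Stepsizes of Pseudo-gradient Local Voltage Control in Linearized Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-gradient volt/var control is known to converge when its stepsize is below a bound. We ask what the set of all globally convergent stepsizes in $(0,1]$ looks like for a linearized radial network at a fixed operating condition, with bounded, continuous, non-increasing control functions. Convergence at stepsize 1 implies convergence at every smaller stepsize. We show that convergence at a stepsize below 1 implies convergence at no other given stepsize. For any two disjoint compact subsets of $(0,1)$, there are smooth, strictly decreasing control functions on a uniform three-bus line for which global convergence holds on the first set and fails on the second. On the same line, for each rational stepsize in $(0,1)$, global convergence is undecidable for piecewise linear control functions with rational data. In contrast, reducing the stepsize preserves convergence on a one-bus network, and on any radial network whose control functions are odd about the equilibrium.

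## I. Notation

| Symbol | Meaning |
|---|---|
| $n$ | number of buses, not counting the substation |
| $v_i,\ q_i,\ f_i$ | voltage, reactive power injection and control function at bus $i$ |
| $X$ | reactance matrix |
| $\gamma,\ \beta$ | stepsize $\gamma\in(0,1]$, and $\beta:=1-\gamma$ |
| $x^+,\ [x]_a^b$ | $\max\{x,0\}$, and $x$ clipped to $[a,b]$ |
| $\mathbf 1,\ e_i$ | all-ones vector, $i$th unit vector |
| $\lvert\cdot\rvert$ | maximum norm |
| PL | continuous and piecewise linear, with finitely many pieces and rational data |

## II. Introduction

Inverters can regulate the voltages of a distribution feeder without communication, by choosing their reactive power as a decreasing function of the local voltage. If they apply this function directly, the feeder may oscillate [2]. Zhou, Farivar and Chen [1] therefore proposed the pseudo-gradient control, in which each inverter moves only a fraction $\gamma$ of the way to the prescribed value. They proved convergence for small $\gamma$, described the usable stepsizes as a range $(0,B_p]$, and located its upper end by simulation. Related sufficient conditions appear in [3]–[5]. Each is an upper bound on the stepsize, such as $\gamma(1+\|X\|\max_i\alpha_i)<2$, where $\alpha_i$ bounds the slope of $f_i$.

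These results suggest that every feeder has a critical stepsize, so that slowing down a convergent controller is always safe. In this paper we ask whether that is true. We use the linearized model at a fixed operating condition, with bounded, continuous, non-increasing control functions. Let $\Gamma$ be the set of stepsizes in $(0,1]$ for which every trajectory converges. We obtain the following results.

- If $1\in\Gamma$, then $\Gamma=(0,1]$. The set $\Gamma$ is also an interval if there is one bus, or if the control functions are odd about the equilibrium (Theorem 1).
- On a uniform three-bus line, $\Gamma$ can contain any compact subset of $(0,1)$ and avoid any other compact subset disjoint from it (Theorem 2). For instance, the control can converge globally at $\gamma=0.99$ and fail to do so at $\gamma=0.01$.
- On that line, for each rational $\gamma\in(0,1)$, no algorithm decides from PL control functions whether $\gamma\in\Gamma$ (Theorem 3). At $\gamma=1$ the question is decidable on every radial network.
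- Two inverters with standard droop curves can already give a set $\Gamma$ that is not an interval (Proposition 1).

The closest work we know of lies outside power systems. Meng et al. [6] construct cycles of gradient descent for logistic regression below the local stability threshold. Their constructions, like ours, use a one-sided "kick" followed by a slow return. Our additional task is to exclude every non-convergent trajectory of the same system at other stepsizes, including larger ones. Blondel et al. [7], [8] prove that global convergence is undecidable for saturated linear systems and for general piecewise affine maps, and decidable for continuous piecewise affine maps of the line. We use their source of undecidability, Hooper's theorem. Their constructions choose the coupling between coordinates freely. Here it is one fixed symmetric positive matrix, and only three monotone scalar functions vary.

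Section III sets up the model. Section IV treats the cases in which $\Gamma$ is an interval. Section V prescribes $\Gamma$, and Section VI proves undecidability. Section VII gives the two-inverter example, and Section VIII concludes.

## III. System Model

### A. Power flow model

As in [1], [2], the voltages of a radial network are $v=Xq+\tilde v$. Here $\tilde v$ is constant, and $X_{ij}$ is the total reactance of the lines shared by the paths from the substation to $i$ and to $j$. The matrix $X$ is positive definite with nonnegative entries. Its inverse is a grounded Laplacian, so the off-diagonal entries of $X^{-1}$ are nonpositive [3].

The *uniform three-bus line* has $X_{ij}=\min\{i,j\}$ for $i,j\in\{1,2,3\}$. On it we use the coordinates
$$z=v_1,\qquad y=(y_2,y_3)=(v_2-v_1,\ v_3-v_1).$$
A unit injection at any bus adds $1$ to $z$. At bus 1 it leaves $y$ unchanged. At bus $i\in\{2,3\}$ it adds $w_i$ to $y$, where
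$$Y=[\,w_2\ \ w_3\,]=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

### B. Local volt/var control

We make the following assumption throughout.

**A:** Each $f_i$ is continuous and non-increasing, with values in a bounded interval $[q_i^{\min},q_i^{\max}]$.

It covers the IEEE 1547 droop curve used in [1],
$$f_i(v_i)=\Big[\alpha_i\big(v_i^{\rm nom}-\tfrac{\delta_i}2-v_i\big)^+-\alpha_i\big(v_i-v_i^{\rm nom}-\tfrac{\delta_i}2\big)^+\Big]_{q_i^{\min}}^{q_i^{\max}}.\tag{1}$$

Let $\Omega=\prod_i[q_i^{\min},q_i^{\max}]$. The pseudo-gradient control is $q(t+1)=\beta q(t)+\gamma f(v(t))$ with $q(0)\in\Omega$. The projection onto $\Omega$ included in [1] is inactive, since $\gamma\le1$.

An equilibrium exists by Brouwer's theorem. It does not depend on $\gamma$, and it is unique because $v\mapsto X^{-1}v-f(v)$ is strongly monotone. We measure $v$, $q$ and $f$ from the equilibrium. Then $f(0)=0$ and
$$v(t+1)=T_\gamma(v(t)):=\beta v(t)+\gamma Xf(v(t)).\tag{2}$$

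**Definition 1.** $\Gamma$ is the set of $\gamma\in(0,1]$ such that $v(t)\to0$ for every $v(0)\in X\Omega$.

In our constructions, $\Omega$ is the smallest closed box containing the range of $f$. A *2-cycle* is a pair of distinct points exchanged by $T_\gamma$. A *complete orbit* is a bounded solution of (2) indexed by $\mathbb Z$.

On a complete orbit, $v(t)=\gamma\sum_{s\ge0}\beta^sXf(v(t-1-s))$, which lies in $X\Omega$. Every solution of (2), from any initial point, is bounded. Hence through each of its limit points passes a complete orbit consisting of limit points.

## IV. When the Convergent Stepsizes Form an Interval

Oscillations of period two depend monotonically on the stepsize on every radial network.

**Lemma 1.** *If $T_\gamma$ has a 2-cycle and $\gamma\le\gamma'\le1$, then $T_{\gamma'}$ has a 2-cycle.*

*Proof.* Let $r=\beta/(1+\beta)\in[0,\frac12)$, which decreases with $\gamma$. Through $a=Xf(v^1)$ and $b=Xf(v^2)$, the 2-cycles $(v^1,v^2)$ correspond to the solutions $a\ne b$ of
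$$X^{-1}a=f(ra+(1-r)b),\qquad X^{-1}b=f(rb+(1-r)a).$$
Let $\Sigma_r$ be the set of pairs with $a\ge b$ that satisfy the first relation with $\le$ and the second with $\ge$. It is compact, since $Xq^{\min}\le b\le a\le Xq^{\max}$ on it.

Take a solution $a\ne b$. The off-diagonal entries of $X^{-1}$ are nonpositive, so the componentwise maximum and minimum of $a$ and $b$ form a pair in $\Sigma_r$. Monotonicity of $f$ gives $\Sigma_r\subset\Sigma_{r'}$, where $r'\le r$ corresponds to $\gamma'$.

Maximize $\mathbf 1^T(a-b)$ over $\Sigma_{r'}$. The maximum is positive. If the first relation were strict in component $i$, we could increase $a_i$ slightly and stay in $\Sigma_{r'}$. If the second were strict, we could decrease $b_i$. So the maximizer satisfies both equations. ∎

**Theorem 1.** *On every radial network the following hold.*

*(a) If $1\in\Gamma$, then $\Gamma=(0,1]$.*

*(b) Suppose that $\gamma=1$, or that $n=1$, or that every $f_i$ is odd. Then $\gamma\in\Gamma$ if and only if $T_\gamma$ has no 2-cycle.*

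*(c) If $n=1$ or every $f_i$ is odd, then $\gamma\in\Gamma$ implies $(0,\gamma]\subset\Gamma$.*

*Proof.* Suppose that $T_1$ has no 2-cycle. We use the standard small-gain argument for order-reversing maps [10]. Put $l_0=Xq^{\min}$, $u_0=Xq^{\max}$, $l_{k+1}=T_1(u_k)$ and $u_{k+1}=T_1(l_k)$. The boxes $[l_k,u_k]$ are nested. Their limiting corners are exchanged by $T_1$, so both are $0$.

For any $\gamma$, the state $v(t)$ is an exponentially weighted average of the earlier values $T_1(v(s))$, up to a vanishing term. So if its limit points lie in $[l_k,u_k]$, they also lie in $[l_{k+1},u_{k+1}]$. This proves (a), and (b) for $\gamma=1$.

For $n=1$, part (b) is Coppel's theorem [9]: if a continuous map of a compact interval to itself has no 2-cycle, then every orbit converges to a fixed point.

For odd $f_i$ we use an energy argument in the style of [11]. Let $\|v\|^2=v^TX^{-1}v$ and $G(v)=\frac12\|v\|^2-\sum_i\int_0^{v_i}f_i$. For $v'=T_\gamma(v)$ we have $\nabla G(v)=X^{-1}(v-v')/\gamma$. Since $G$ is even and strongly convex,
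$$G(v')=G(-v')\ge G(v)+\frac{\|v'\|^2-\|v\|^2}{\gamma}+\frac12\|v+v'\|^2.$$
So $\|v\|^2/\gamma-G(v)$ decreases by at least $\frac12\|v+v'\|^2$ at each step. Every limit point therefore satisfies $T_\gamma(v)=-v$, and is either $0$ or part of a 2-cycle.

Part (c) follows from (b) and Lemma 1. ∎

*Remarks:* For PL functions and rational $X$ and $\gamma$, the existence of a 2-cycle reduces to finitely many linear feasibility problems. Convergence is thus decidable in all three cases of (b).

## V. Prescribing the Convergent Stepsizes

We now work on the uniform three-bus line. After a disturbance, weakly controlled voltages decay roughly like $\beta^t$. Their logarithm acts as a clock that every inverter can read, so static control functions can imitate time-varying gains. We first design such gains.

Let $\lambda=\gamma/(\beta\ln(1/\beta))$. This equals $(e^a-1)/a$ with $a=\ln(1/\beta)$, so it increases strictly with $\gamma$. For a gain schedule $d:\mathbb R\to[0,\infty)^3$, consider
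$$u'(\ell)=-\lambda X\operatorname{diag}(d(\ell))\,u(\ell).\tag{3}$$
Let $z(\ell,\ell_0)$ be the first component of the solution with $u(\ell_0)=\mathbf 1$.

**Lemma 2.** *Let $S_+$ and $S_-$ be disjoint compact subsets of $(0,1)$. There exist $L>2$ and a smooth schedule $d$ with positive components, constant on $(-\infty,-1]$ and on $[2,\infty)$, such that:*

*(i) for $\gamma\in S_+$, we have $z(\ell,\ell_0)>0$ whenever $-L-1\le\ell_0\le\ell\le L+3$;*

*(ii) for $\gamma\in S_-$ and $-L-1\le\ell_0\le0$, we have $z(\ell,\ell_0)>0$ for $\ell_0\le\ell\le2$, and $z(L,\ell_0)<0$.*

*Proof.* These are strict inequalities on compact sets. They survive changes of $d$ that are small in $L^1[-L-1,L+3]$. It is therefore enough to prove them for the piecewise continuous schedule below, which can then be smoothed and made positive. All estimates are uniform in $\gamma\in S_+\cup S_-$.

*Reduction to a kernel.* Let $d_1\equiv m$ and $D=\operatorname{diag}(d_2,d_3)$. Writing $y=-Yp$ turns (3) into
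$$p'=\lambda D(z\mathbf 1-Yp),\qquad z'=-\lambda(m+\operatorname{tr}D)z+\lambda\mathbf 1^TDYp.$$
Let $p_s(\ell)$ solve $p_s'=-\lambda DYp_s$ with $p_s(s)=D(s)\mathbf 1$, and put $\mathcal K(\ell,s)=\mathbf 1^TD(\ell)Yp_s(\ell)$. This kernel does not depend on $m$. Variation of constants gives
$$z'(\ell)=-\lambda(m+\operatorname{tr}D(\ell))z(\ell)+\lambda^2\int_{\ell_0}^\ell\mathcal K(\ell,s)z(s)\,ds.\tag{4}$$
So $z$ stays positive for as long as the kernel is nonnegative.

*Choice of $D$.* The eigenvalues of $Y$ are $\nu_{1,2}=(3\pm\sqrt5)/2$. Its unit eigenvectors $\xi_1,\xi_2$ are positive multiples of $(2,1+\sqrt5)$ and $(1+\sqrt5,-2)$. The cone
$$Q=\{a\xi_1+b\xi_2:\ a>0,\ b\ge0\}$$
and its interior are invariant under $Y$ and $e^{-tY}$. The vector $\mathbf 1$ lies in the interior, and any two vectors of $Q$ have positive inner product.

Choose a continuous $\phi$ on $[0,1]$ such that
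$$\hat\phi(\lambda)=\int_0^1\phi(\ell)e^{-\sqrt5\lambda\ell}\,d\ell$$
is positive for $\gamma\in S_+$ and negative for $\gamma\in S_-$. This is possible because such transforms are dense in the continuous functions on any compact set of values of $\lambda$. Indeed, a measure that annihilates them has an entire Laplace transform vanishing on an interval, so it is zero. Density arguments of this kind are familiar from ensemble control [12].

With $E=\operatorname{diag}(0,1)$ and small $\eta>0$, set
$$D(\ell)=\begin{cases}0,&\ell<0,\\ \operatorname{diag}(\xi_1),&0\le\ell<\eta^2,\\ I+\eta\phi(\ell)E,&\eta^2\le\ell<1,\\ I,&\ell\ge1.\end{cases}$$

*Sign of the kernel.* The kernel vanishes for $s<0$. For $0\le s\le\ell\le2$, it is within $O(\eta)$ of $a^TYe^{-\lambda(\ell-s)Y}b$ for some $a,b\in\{\xi_1,\mathbf 1\}$. So it is positive there.

If $p_s(\max\{s,1\})\in Q$, then $\mathcal K(\ell,s)>0$ for all $\ell\ge\max\{s,1\}$. For $s\ge\eta^2$ this condition holds, because $\mathbf 1$ is interior to $Q$. For $0\le s<\eta^2$ we have $\xi_1^Tp_s(1)>0$, and first-order perturbation gives
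$$\xi_2^Tp_s(1)=-\eta\lambda\nu_1e^{-\lambda\nu_2}(\xi_2^TE\xi_1)\,\hat\phi(\lambda)+O(\eta^2).$$
Since $\xi_2^TE\xi_1<0$, this has the sign of $\hat\phi(\lambda)$ for small $\eta$. Fix such an $\eta$.

For $\gamma\in S_+$ the kernel is now nonnegative everywhere. By (4), part (i) and the positivity claim in (ii) hold for every $m$. For $\gamma\in S_-$, the coefficient of the slower mode $\xi_2$ in $p_0(1)$ is negative. We can therefore fix $L>2$ with $\mathcal K(L,0)<0$ on $S_-$.

*Choice of $m$.* Since $D=0$ for $\ell<0$, the value $z(L,\ell_0)$ is a positive multiple of $z(L,0)$ when $\ell_0\le0$. So take $\ell_0=0$. Let $J(\ell)$ be the integral in (4), and let $e_m(\ell,s)=\exp(-\lambda\int_s^\ell(m+\operatorname{tr}D))$. Then
$$z(\ell)=e_m(\ell,0)+\lambda^2\int_0^\ell e_m(\ell,s)J(s)\,ds.$$
On $[0,L]$ this gives $\sup|J|\le C(1+\sup|J|)/m$, with $C$ independent of $m$. Hence $J=O(1/m)$ and $z=e_m(\cdot,0)+O(m^{-2})$.

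The kernel is continuous as $s\downarrow0$, so $\lambda mJ(\ell)\to\mathcal K(\ell,0)$ uniformly on $[1,L]$ as $m\to\infty$. It follows that $m^2z(L,0)\to\mathcal K(L,0)$. A large $m$ completes (ii). ∎

**Theorem 2.** *Let $S_+$ and $S_-$ be disjoint compact subsets of $(0,1)$. On the uniform three-bus line there are bounded, smooth, strictly decreasing control functions with bounded derivatives such that*
$$S_+\subset\Gamma,\qquad S_-\cap\Gamma=\emptyset.$$
*Moreover, the equilibrium is locally exponentially stable for every $\gamma\in(0,1]$.*

*Proof.* Take $d$ and $L$ from Lemma 2. For small $\epsilon>0$, put
$$\ell(s)=\epsilon\ln(1/|s|)-L,\qquad c=e^{-(2L+1)/\epsilon}.$$
Let $\sigma$ be smooth and bounded, with $0<\sigma'\le1$ and $\sigma(s)=s$ on $[-2,2]$. Let $k$ be smooth and non-increasing, equal to $1$ on $(-\infty,-2c]$, and zero exactly on $[-c,\infty)$. Define
$$f_1(s)=-\epsilon\sigma(s)d_1(\ell(s))+k(s),\qquad f_i(s)=-\epsilon\sigma(s)d_i(\ell(s))\quad(i=2,3).$$

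The terms containing $d_i$ are linear near $0$. Their derivative is $-\epsilon(d_i-\epsilon d_i')<0$ for $0<|s|\le2$, and they are negative multiples of $\sigma$ for $|s|\ge1$. So the $f_i$ have the stated regularity. Their slopes at $0$ are $O(\epsilon)$, which gives local exponential stability. Also $X\Omega\subset[-2,2]^3$.

We say that a *kick* occurs at time $t$ if $v_1(t)<-c$. It adds $\gamma k(v_1(t))\mathbf 1$ to $v(t+1)$.

*Step 1: motion before a kick.* Fix $\delta\in(0,1)$, independent of $\epsilon$, so that Lemma 2 remains true for all initial values within distance $\delta$ of $\mathbf 1$. Let
$$\mathcal C=\{v\in X\Omega:\ v_1>0,\ |y|\le\delta v_1\}.$$
For $v(0)\in\mathcal C$, put
$$\rho=v_1(0),\qquad \Delta=\epsilon\ln(1/\beta),\qquad \ell_t=\ell(\rho)+t\Delta,\qquad u^t=\frac{v(t)}{\rho\beta^t}.$$
Then $\ell_0\ge-L-1$ and $\rho\beta^t=e^{-(\ell_t+L)/\epsilon}$. At a time without a kick,
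$$u^{t+1}=u^t-\lambda\Delta X\Big(d_i\big(\ell_t-\epsilon\ln|u^t_i|\big)\,u^t_i\Big)_{i=1}^3.$$

There are $O(1/\epsilon)$ steps with $\ell_t\le L+3$, so $u^t$ is uniformly bounded over them. The function $x\ln|x|$ is bounded on bounded sets. Replacing the argument of $d_i$ by $\ell_t$ therefore changes each step by $O(\epsilon^2)$, and leaves Euler's method for (3).

Let $u$ solve (3) with $u(\ell_0)=u^0$. By Gronwall's inequality,
$$u^t=u(\ell_t)+O(\epsilon)\tag{5}$$
while $\ell_t\le L+3$, up to and including the time of the first kick. At the earlier times we also have $u^{t+1}-u^t=\Delta\,(u'(\ell_t)+O(\epsilon))$. All constants are uniform in $v(0)\in\mathcal C$ and $\gamma\in S_+\cup S_-$.

*Step 2: convergence for $\gamma\in S_+$.* Suppose that a trajectory enters $\mathcal C$, and restart time there. By (i) and (5), it has no kick while $\ell_t\le L+3$. At the first $t$ with $\ell_t\ge L+2$ we have $|v(t)|=O(e^{-(2L+2)/\epsilon})<c$. From then on there are no kicks and $|v(t+1)|\le(\beta+O(\epsilon))|v(t)|$, so the trajectory converges.

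Suppose instead that it never enters $\mathcal C$. Let $V=\max\{|y|,(-v_1)^+\}$. Outside $\mathcal C$ we have $|v|\le(1+1/\delta)V$. Kicks leave $y$ unchanged and can only raise $v_1$. Hence
$$V(t+1)\le\beta V(t)+O(\epsilon)|v(t)|\le(\beta+O(\epsilon))V(t),$$
and the trajectory again converges.

*Step 3: non-convergence for $\gamma\in S_-$.* Let $\rho_0=e^{-L/\epsilon}$. Consider $v(0)\in\mathcal C$ with $v_1(0)\ge\rho_0$, so that $\ell_0\le0$. By (ii) and (5), it has a first kick, at a time with $2<\ell_t\le L$.

On $[2,\infty)$ the matrix in (3) is constant and similar to a symmetric matrix. So there $u_1$ is a combination of at most three real exponentials, and has at most two zeros counted with multiplicity. By (ii), it has exactly one zero in $[\ell_0,L]$, and this zero is simple. Compactness gives $\kappa>0$, independent of $\epsilon$, such that on $[\ell_0,L]$,
$$|u_1(\ell)|\le\kappa\quad\Longrightarrow\quad u_1'(\ell)\le-\kappa.\tag{6}$$

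Call a continuous path $a\mapsto v(0;a)$, $a\in[0,1]$, *good* if it lies in $\mathcal C\cap\{v_1\ge\rho_0\}$ and satisfies $v_1(0;0)=\rho_0$ and $v_1(0;1)\ge\gamma/2$. A segment of the ray through $\mathbf 1$ is good. We claim that some positive iterate of $T_\gamma$ maps a subpath of any good path onto a good path.

Let $t_0$ be the earliest kick time over the path. The endpoint $a=0$ shows that $t_0\Delta\le L$. At $a=1$ we have $\ell_0\le-L+O(\epsilon)$, so $v_1(t;1)>0$ for all $t\le t_0+1$. Let
$$a^*=\sup\{a:\ v_1(t_0;a)<-c\}.$$
Then $v_1(t_0;a^*)=-c$, and no point of $[a^*,1]$ has a kick at any time $t\le t_0$.

At $a^*$ we have $\ell_{t_0}\le L$, so $|u_1^{t_0}|\le e^{-1/\epsilon}$. By Step 1 and (6), $u_1^{t_0+1}\le-\kappa\Delta/2$. Therefore
$$v_1(t_0+1;a^*)\le-\tfrac12\beta\kappa\Delta\,e^{-2L/\epsilon}<-2c.$$
So the function $k_a:=k(v_1(t_0+1;a))$ equals $1$ at $a^*$ and $0$ at $1$.

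Between $a^*$ and the next zero of $k_a$, the first kick occurs at time $t_0+1$. There $\ell_{t_0+1}>2$, and hence
$$v(t_0+2;a)=\gamma k_a\mathbf 1+O(e^{-2/\epsilon}\rho_0).$$
Follow this path from $a^*$ until its first component first equals $\rho_0$, and reverse its direction. The result is good, which proves the claim.

Repeating the claim gives nested closed parameter intervals. A common point has a trajectory with $v_1(t)\ge\rho_0$ infinitely often. Thus $\gamma\notin\Gamma$. ∎

Theorems 1 and 2 together determine which finite patterns can occur.

**Corollary 1.** *Let $S_+,S_-\subset(0,1]$ be finite and disjoint. There are a radial network and control functions satisfying A with $S_+\subset\Gamma$ and $S_-\cap\Gamma=\emptyset$ if and only if $1\notin S_+$ or $S_-=\emptyset$.*

*Proof.* Necessity is Theorem 1(a). If $S_-=\emptyset$, take $f=0$. If $1\notin S_+$, apply Theorem 2, after replacing the point $1$ of $S_-$, if present, by a point of $(0,1)\setminus S_+$. Theorem 1(a) then excludes $1$ from $\Gamma$. ∎

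*Remarks:* The curves in Theorem 2 involve exponentially small voltage thresholds. They show what monotonicity and radial structure can guarantee, and are not meant as realistic settings. For $\gamma\in S_-$ we assert one non-convergent trajectory, not a set of positive measure.

## VI. Deciding Convergence

Fix a rational $\gamma\in(0,1)$ and the uniform three-bus line. A deterministic one-tape Turing machine is *immortal* if it runs forever from some configuration, with arbitrary state and arbitrary infinite tape. Hooper [13] proved that immortality is undecidable. We construct a long oscillation that survives only while it carries out a machine's computation.

### A. A long oscillation

Suppose that $\gamma f_1(s)=-(\beta+\mu)s$, where $\beta<\mu<1$, and let $\theta=\mu/\beta$. The linear part $M$ of (2) is then $(z,y)\mapsto(-\mu z,\beta y)$. A unit value of $\gamma f_3$ changes $v_3$, $s$ steps later, by
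$$h_s=2\beta^{s-1}+(-\mu)^{s-1},\qquad s\ge1.$$
Unit values at all multiples of $N$ produce the $N$-periodic response
$$v_i^*(t)=\frac{(i-1)\beta^{t-1}}{1-\beta^N}+\frac{(-\mu)^{t-1}}{1-\mu^N},\qquad1\le t\le N.$$

**Lemma 3.** *For every sufficiently large even $N$, there is a rational $\mu\in(\beta,1)$ with the following properties.*

*(a) For each $i$, the numbers $v_i^*(1),\dots,v_i^*(N)$ are distinct and nonzero.*

*(b) $v_3^*(0)<h_N<0$, and $v_3^*(t)>h_N$ for $0<t<N$.*

*(c) Let $k:\mathbb Z\to[0,1]$ be positive at arbitrarily late times. Suppose that $k(t)>0$ implies $\sum_{s\ge1}h_sk(t-s)\le h_N$. Then $\{t:k(t)>0\}$ is one residue class modulo $N$.*

*Proof.* Let $\tau=1/\ln(1/\beta)$. Choose a rational $\theta$ such that $\theta^{N-1-\tau_N}=2$ with $|\tau_N-\tau|<1/N$. Then $\theta\to1$ as $N\to\infty$. Property (a) excludes only the zeros of finitely many nonzero rational functions of $\mu$, so we may assume it.

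We have $h_N<0$. Put $r(s)=\beta^{s-1}(\theta^{s-1}-2)/|h_N|$. Then $h_s\ge-|h_N|r(s)$, with equality for even $s$. For fixed $j$,
$$r(N+j)=\beta^j\,\frac{\theta^{j+\tau_N}-1}{\theta^{\tau_N}-1}\ \longrightarrow\ e^{-j/\tau}(1+j/\tau).$$
The limit has its unique maximum $1$ at $j=0$, and tends to $-\infty$ as $j\to-\infty$. Also, $r$ is increasing where it is negative, and $0<r(N+j)\le\mu^j(1+j/\tau_N)$ for $j\ge0$. Hence there are constants $\eta\in(0,1)$ and $C$, and an integer $W$, such that for all large $N>3W$,
$$r(s)\le1-\eta\ \ (s\ne N),\qquad\sum_sr(s)^+\le C,$$
$$\sum_{s>N+W}r(s)\le\frac\eta4,\qquad r(s)\le-\frac{4C}\eta\ \ (s<N-W).$$
Since $v_3^*(t)=\sum_{j\ge0}h_{t+jN}$ for $1\le t\le N$, these bounds give (b).

For (c), suppose that $k(t)>0$. Then $\sum_sr(s)k(t-s)\ge1$, which forces
$$\sum_{1\le s<N-W}k(t-s)\le\eta/4.\tag{7}$$
Applying (7) at the last positive term of a window shows that any $2W+1$ consecutive values of $k$ sum to at most $1+\eta/4$. Therefore
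$$1\le(1-\eta)(1+\eta/4)+\eta k(t-N)+\eta/4,$$
so $k(t-N)\ge1/2$. By induction, $k(t-jN)\ge1/2$ for all $j\ge1$.

Positive values in two residue classes would thus give two values of at least $1/2$ at distance at most $N/2$, contrary to (7). So only one class occurs. It occurs in full because positive values occur arbitrarily late. ∎

### B. Computing with buses 2 and 3

A *move* consists of a bus $i\in\{2,3\}$, a PL function $g$ with all slopes below $1$, and a nonempty finite union $A$ of compact rational intervals. It is the partial map
$$y\mapsto y+\frac{g(y_i)-y_i}{i-1}\,w_i,\qquad\text{defined when }y_i\in A.$$
Thus it replaces $y_i$ by $g(y_i)$, moving along $w_i$.

**Lemma 4.** *There is an absolute constant $m$ with the following property. From a Turing machine with at least one transition, one can compute a partial map $P$ of the plane, with compact domain $\mathcal D$, that has an infinite orbit if and only if the machine is immortal. For each rational $r>0$, one can compute $m$ moves whose composition is the partial map $rP$.*

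*Proof.* Use the coordinates $(a,b)=(y_2,y_3-y_2)$ and the standard two-stack encoding [8], [14]. For tape symbols $s=1,\dots,n_0$, let $\pi_s(x)=(2s+x)/(2n_0+2)$. The intervals $J_s=\pi_s([0,1])$ are disjoint subsets of $[0,1]$.

Number the states by positive integers. Let $A_1$ be the union of the intervals $2p+J_s$ over the non-halting state-symbol pairs $(p,s)$. Let $A_2=\bigcup_sJ_s$ and $\mathcal D=A_1\times A_2$. If the pair $(p,s)$ writes $s'$ and enters state $p'$, set
$$P\big(2p+\pi_s(x),\ \pi_j(x')\big)=\begin{cases}\big(2p'+x,\ \pi_{s'}\pi_j(x')\big)&\text{for a right shift},\\ \big(2p'+\pi_j\pi_{s'}(x),\ x'\big)&\text{for a left shift}.\end{cases}$$
An immortal configuration gives an infinite orbit.

Conversely, each number in $[0,1]$ has a maximal finite or infinite word, obtained by inverting the maps $\pi_s$ for as long as possible. Along an infinite orbit both words stay nonempty and change as the two halves of the tape do. Padding finite initial words arbitrarily gives an immortal configuration.

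To factor $rP$, first ignore domains. Any PL function $g$ is the composition of $s\mapsto-Rs$ and $s\mapsto g(-s/R)$, and both have slopes below $1$ for large $R$. So the restriction on slopes costs only one extra move.

Bus 2 gives $(a,b)\mapsto(g(a),b)$. Bus 3 with $g(s)=-s$ gives $(a,b)\mapsto(-b,-a)$. We can therefore swap the coordinates and apply any PL function to either one. Bus 3 with $g(s)=3s$ gives the outer factors in
$$\begin{pmatrix}2&1\\1&2\end{pmatrix}\begin{pmatrix}1&0\\0&-4\end{pmatrix}\begin{pmatrix}2&1\\1&2\end{pmatrix}=\begin{pmatrix}0&-6\\-6&-15\end{pmatrix}.$$
A swap and scalings turn this product into the shear $(a,b)\mapsto(a,b+ta)$, for any nonzero rational $t$.

Now suppose that $b$ is bounded and that $a$ lies in one of finitely many disjoint compact intervals. We can translate $b$ by an amount that depends on the interval. To do so, shear with $t$ large enough to separate the ranges of $b$, translate each range by a PL function of $b$, and undo the shear.

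Doing this once for each coordinate translates the boxes of $\mathcal D$ to boxes with pairwise disjoint projections on both axes. On each box, $rP$ acts affinely on each coordinate separately. One more PL function of each coordinate therefore produces $rP$.

Finally, put in front an identity map restricted to $a\in A_1$, a swap, an identity map restricted to $a\in A_2$, and another swap. Give every other move an interval containing all the values that arise from $\mathcal D$. The composition then has domain exactly $\mathcal D$. Its length depends neither on the machine nor on $r$. ∎

An *instruction* is a triple $\psi=(\psi_1,\psi_2,\psi_3)$ of bounded PL functions, where $\psi_2$ and $\psi_3$ are non-increasing and $\psi_1$ has slopes at most $\theta$. It acts by
$$z\mapsto-\theta z+\psi_1(z)+\sum_{i=2}^3\psi_i(z+y_i),\qquad y\mapsto y+\sum_{i=2}^3\psi_i(z+y_i)\,w_i.\tag{8}$$
Components that we do not specify are zero. The next lemma performs a move and records any failure as a positive value of $z$.

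**Lemma 5.** *For each move one can compute two instructions whose composition $(z,y)\mapsto(z',y')$ has the following properties when $z\ge0$. First, $z'\ge\theta^2z$. Second, $z'=0$ if and only if $z=0$ and $y_i\in A$, and in that case $y'$ is the image of $y$ under the move.*

*Proof.* Choose $R$ with $A\subset[-R+1,R-1]$. Let $\varphi(s)=(g(s)-s)/(i-1)$ on $[-R,R]$, extended by constants. Its slopes on $[-R,R]$ are negative. Let $e(s)$ be a positive multiple of $\min\{\operatorname{dist}(s,A),1\}$, small enough that $\varphi+e$ is non-increasing. Put
$$\chi=\frac{\varphi}{K+1},\qquad\tilde\chi=\frac{\varphi+e}{K+1},\qquad F(s)=s+i\chi(s),$$
with $K\ge\theta$ so large that $F$ is strictly increasing.

The first instruction has $\psi_i=\chi$. The second has $\psi_i=K\tilde\chi\circ F^{-1}$ and $\psi_1(x)=-(K-\theta)[x]_{-R'}^{R'}$, where $R'=\sup|\chi|$.

Let $s=z+y_i$. After the first instruction, bus 1 reads $\chi(s)-\theta z$, and bus $i$ reads $F(s)-(1+\theta)z\le F(s)$. The function $x\mapsto-\theta x+\psi_1(x)$ of the second instruction has slopes at most $-\theta$, and equals $-K\chi(s)$ at $x=\chi(s)$. Hence
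$$z'\ge-K\chi(s)+\theta^2z+K\tilde\chi(s)=\theta^2z+\frac K{K+1}\,e(s),$$
with equality when $z=0$. If $z=0$ and $e(s)=0$, then $y'=y+(K+1)\chi(s)w_i=y+\varphi(y_i)w_i$. ∎

### C. The reduction

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$ and the uniform three-bus line. No algorithm decides, given bounded non-increasing PL control functions $f_1,f_2,f_3$, whether $\gamma\in\Gamma$. This remains true for instances whose equilibrium is locally exponentially stable.*

*Proof.* Fix an even $N\ge2m+6$ and $\mu$ as in Lemma 3. They depend only on $\gamma$. Given a machine, take $P$ from Lemma 4 and let $c_0=\max_{\mathcal D}y_3$.

*Step 1: the instructions.* We define $\psi^0,\dots,\psi^{N-1}$. Instructions $4,\dots,2m+3$ implement the moves of $\beta^{-N}P$ by Lemma 5. Let $B$ be three times the sum of the supremum norms of their components. Set
$$\psi^2_1(z)=\theta\,[z]_{-B_1}^0,\qquad B_1=\frac{\theta^2B}{1-\mu^N},$$
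$$\psi^{N-1}_1(z)=\beta^{-N}[-2z]_0^{B_2},\qquad B_2=c_0+1+\frac B{1-\beta^N}.$$
All other instructions are zero. Instruction 2 will erase negative values of $z$, and instruction $N-1$ will amplify any recorded failure.

*Step 2: the control functions.* For a small rational $\epsilon>0$ and an $N$-periodic sequence $\bar v=v^*+O(\epsilon)$ specified below, let
$$\Psi_i(s)=\epsilon\sum_{t=0}^{N-1}\beta^{t+1}\,\psi_i^t\Big(\frac{s-\bar v_i(t)}{\epsilon\beta^t}\Big)+\text{const},\qquad\Psi_i(0)=0.$$
With $Z=3/(1-\mu)$ and $k(s)=[\,c_0+1-(s-\bar v_3(0))/\epsilon\,]_0^1$, define
$$\gamma f_1(s)=-(\beta+\mu)[s]_{-Z}^Z+\Psi_1(s),\qquad\gamma f_2=\Psi_2,\qquad\gamma f_3=k+\Psi_3.$$

The $t$th summand of $\Psi_i$ varies only within $O(\epsilon)$ of $v_i^*(t)$. By Lemma 3(a), these windows are disjoint and stay away from $0$. For $i=1$ they lie inside $[-Z,Z]$, and the slopes of $\Psi_1$ are at most $\mu$. So every $f_i$ is non-increasing. On a neighborhood of $0$ that does not depend on $\epsilon$, the map $T_\gamma$ equals the stable linear map $M$.

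On a fixed neighborhood of $v_i^*(t)$, the function $\Psi_i$ equals its $t$th summand plus a constant $\epsilon c_i(t)$. The number $c_i(t)$ depends only on the instructions and on the order of $0,v_i^*(1),\dots,v_i^*(N)$. We may thus define $\bar v$ as $v^*$ plus the periodic response of $M$ to the input $\epsilon Xc(t)$.

Say that a *kick* occurs when $k(v_3)>0$. Consider a trajectory that stays within $O(\epsilon)$ of $v^*$. By Lemma 3(b), it can have kicks only at multiples of $N$. During cycle $j$, write
$$v(jN+t)=\bar v(t)+\epsilon\beta^tu,\qquad k(v_3(jN))=1-\epsilon\beta b_j,\quad b_j\ge0.$$
In the rest of the proof, $(z,y)$ are the coordinates of $u$. Substitution in (2) shows that the cycle has three parts:

1. Step $0$ maps $(z,y)$ to $(-\theta z-b_j,\ y-b_jw_3)$.
2. Steps $1,\dots,N-1$ apply $\psi^1,\dots,\psi^{N-1}$ as in (8).
3. Multiplication by $\beta^N$ gives the initial value of $u$ for the next cycle.

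*Step 3: an immortal machine prevents convergence.* Start with $z=0$ and with $y$ on an infinite orbit of $P$. Since $y_3\le c_0$, we have $b_j=0$. By Lemma 5, each cycle maps $(0,y)$ to $(0,P(y))$. The intermediate values of $u$ are bounded independently of $\epsilon$ and of the cycle.

The trajectory therefore stays within $O(\epsilon)$ of $v^*$. Its limit points lie in $X\Omega$, and their trajectories stay away from $0$. So $\gamma\notin\Gamma$.

*Step 4: non-convergence forces the long oscillation.* Suppose that $\gamma\notin\Gamma$. On every trajectory, $|v_1(t+1)|\le\mu|v_1(t)|+2$. So the clipping at $\pm Z$ is eventually inactive, and it is always inactive on complete orbits.

A trajectory with finitely many kicks ends up within $O(\epsilon)$ of $0$, and hence converges. The basin of $0$ is open, so the limit points of a non-convergent trajectory lie outside it. Consequently there is a complete orbit with arbitrarily late kicks.

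On this orbit, write $k_t=k(v_3(t))$. Then $v_3(t)=\sum_sh_sk_{t-s}+O(\epsilon)$. A kick requires $v_3(t)\le v_3^*(0)+O(\epsilon)$, and $v_3^*(0)<h_N$. So Lemma 3(c) applies for small $\epsilon$. After a shift of time, kicks occur exactly at the multiples of $N$. At those times,
$$\sum_{l\ge1}|h_{lN}|\,(1-k_{(j-l)N})=v_3(jN)-v_3^*(0)+O(\epsilon)\le O(\epsilon).$$
Thus $k_{jN}=1-O(\epsilon)$ for all $j$. It follows that $v=v^*+O(\epsilon)$, and the description in Step 2 applies.

*Step 5: the oscillation computes exactly.* Let $(z_j,y^j)$ be the value of $u$ at the start of cycle $j$. This sequence is bounded over $j\in\mathbb Z$.

The instructions that implement moves contribute at most $B$ in absolute value to each of $z_{j+1}$ and $y_3^{j+1}$. Since $N$ is even, the contributions of $b_j$ and $\psi^2$ to $z_{j+1}$ are nonnegative. Instruction $N-1$ contributes some $a_j\in[0,B_2]$. Hence $z_{j+1}\ge\mu^Nz_j-B$, and boundedness gives $z_j\ge-B/(1-\mu^N)$.

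The input $\theta^2z_j+\theta b_j$ of instruction 2 is therefore at least $-B_1$. On that range, instructions 2 and 3 together map $z$ to $\theta^2z^+$. By Lemma 5, $z$ is then nonnegative at every later even step of the cycle. In particular, $z_j\ge0$ for all $j$. Using Lemma 5 again,
$$z_{j+1}\ge\mu^Nz_j+\beta^N\theta^{N-1}b_j+a_j,\qquad a_j\ge\min\{2z_j,B_2\}.\tag{9}$$

We also have $y_3^{j+1}\ge\beta^N(y_3^j-2b_j)-B$, and $\theta^{N-1}>2$ because $h_N<0$. So $s_j=z_j+y_3^j$ satisfies
$$s_{j+1}\ge\beta^Ns_j+a_j-B.$$
Boundedness first gives $s_j\ge-B/(1-\beta^N)$, and then $s_{j+1}\ge a_j-B/(1-\beta^N)$.

The kick at time $(j+1)N$ requires $s_{j+1}<c_0+1$. Hence $a_j<B_2$, and (9) gives $z_{j+1}\ge2z_j$. A bounded nonnegative sequence with this property is zero. By (9), every $b_j$ is zero as well.

Each pair of instructions from Lemma 5 must then have output $z'=0$, since a positive output would make $z_{j+1}$ positive. Therefore $y^j\in\mathcal D$ and $y^{j+1}=P(y^j)$ for all $j$, and the machine is immortal.

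All constants in the $O(\epsilon)$ terms are bounded by computable expressions in the instructions and in geometric sums. A suitable $\epsilon$, and with it $f$, can thus be computed from the machine. We have shown that $\gamma\notin\Gamma$ if and only if the machine is immortal. Hooper's theorem completes the proof. ∎

*Remarks:* A bounded non-increasing PL function that vanishes at $0$ is a finite sum of curves (1), each with $q^{\min}=0$ or $q^{\max}=0$. Injections at one bus add. Theorem 3 therefore also holds for standard droop curves, if each of the three buses may host several inverters.

## VII. Numerical Example

By Theorem 1, $\Gamma$ is an interval on a one-bus network. The next example shows that this fails for two buses, each with a single curve of the form (1). The numbers are chosen for ease of checking, not taken from a real feeder.

**Proposition 1.** *Consider a two-bus line with reactances $1$ and $30$, in that order from the substation, and*
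$$f_1(s)=[-s/4]_{-1}^1,\qquad f_2(s)=\big[1000(-s-0.017)^+-1000(s-0.08)^+\big]_{-0.0005}^1.$$
*The control converges globally at $\gamma=0.98$, but has an attracting orbit of period four at $\gamma=0.95$.*

*Proof.* On $X\Omega$ we have $|v_1|\le2$, so $f_1$ is linear. On a complete orbit, with $o(t)=f_2(v_2(t))$ and $\mu=5\gamma/4-1$,
$$v_2(t)=\sum_{s\ge1}H_s\,o(t-s),\qquad H_s=\gamma\big(30\beta^{s-1}+(-\mu)^{s-1}\big),\qquad\sum_sH_s=30.8.$$

For $\gamma=0.95$, let $o(t)=1$ when $4\mid t$, and $o(t)=-0.0005$ otherwise. Summing the geometric series gives
$$\big(v_2(1),v_2(2),v_2(3),v_2(4)\big)\approx(29.451,\ 1.2319,\ 0.08934,\ -0.01811).$$
These values lie strictly inside the saturated parts of $f_2$ and reproduce $o$. Near this orbit the Jacobian is constant, with eigenvalues $\beta$ and $-\mu$. So the orbit is attracting.

For $\gamma=0.98$, we have $H_1=30.38$ and $H_2=0.3675$. The negative terms are those with even $s\ge4$. Among them $|H_4|<0.011$, and the others total less than $0.0006$ in absolute value. The positive terms total less than $30.82$, and those with $s\ge3$ total less than $0.065$. So negative values of $o$ lower $v_2$ by less than $0.01541$, and positive values lower it by less than $0.0116$.

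Suppose that $o(t)>0$ on a complete orbit, so that $v_2(t)<-0.017$. At any such time,
$$\max\{o(t-1),\,o(t-2)\}<\frac{0.01541+0.0116-0.017}{0.3675}<0.03.\tag{10}$$
If $o(t-1)\ge0$, then $v_2(t)>-0.0116-0.0005\cdot0.44>-0.017$, which is false. So $o(t-1)<0$, and hence $v_2(t-1)>0.08$.

This forces $o(t-2)>0$ or $o(t-3)>0$, since otherwise $v_2(t-1)<0.066$. Applying (10) at that time gives $o(t-4)<0.03$. But then
$$v_2(t)>-0.01541-0.03\cdot0.011-0.0006>-0.017,$$
a contradiction.

Thus $o\le0$ throughout, and so $v_2\le0.0005\cdot0.0116<0.08$. Hence $o\equiv0$. The only complete orbit is $0$, and every trajectory converges. ∎

## VIII. Conclusion

We have studied the set of globally convergent stepsizes in $(0,1]$ for pseudo-gradient voltage control on linearized radial networks at a fixed operating condition. Reducing the stepsize is safe if the control converges at stepsize 1, if there is one bus, or if the control functions are odd about the equilibrium. Without such a hypothesis, three inverters realize every finite pattern of convergence and non-convergence in $(0,1)$. For PL curves on three buses, convergence at a given rational stepsize in that range is undecidable. We leave open whether either statement holds for two buses.

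## References

[1] X. Zhou, M. Farivar, and L. Chen, "Pseudo-gradient based local voltage control in distribution networks," arXiv:1508.02796, 2015.

[2] M. Farivar, L. Chen, and S. Low, "Equilibrium and dynamics of local voltage control in distribution systems," IEEE Conference on Decision and Control, pp. 4329–4334, 2013.

[3] X. Zhou, M. Farivar, Z. Liu, L. Chen, and S. Low, "Reverse and forward engineering of local voltage control in distribution networks," arXiv:1801.02015, 2018.

[4] H. Zhu and H. J. Liu, "Fast local voltage control under limited reactive power: Optimality and stability analysis," arXiv:1510.07013, 2015.

[5] G. Cavraro, Z. Yuan, M. K. Singh, and J. Cortés, "Learning local Volt/Var controllers towards efficient network operation with stability guarantees," arXiv:2208.09117, 2022.

[6] S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa, "Gradient descent on logistic regression with non-separable data and large step sizes," arXiv:2406.05033, 2024.

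[7] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," Journal of Computer and System Sciences, 62(3):442–462, 2001.

[8] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," Theoretical Computer Science, vol. 255, 2001.

[9] W. A. Coppel, "The solution of equations by iteration," Proceedings of the Cambridge Philosophical Society, vol. 51, 1955.

[10] G. A. Enciso and E. D. Sontag, "Global attractivity, I/O monotone small-gain theorems, and biological delay systems," Discrete and Continuous Dynamical Systems, vol. 14, 2006.

[11] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," Discrete Mathematics, vol. 30, 1980.

[12] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," IEEE Transactions on Automatic Control, vol. 54, 2009.

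[13] P. K. Hooper, "The undecidability of the Turing machine immortality problem," Journal of Symbolic Logic, vol. 31, 1966.

[14] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," Theoretical Computer Science, vol. 132, 1994.
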